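# Sharp Noise Exponents for Mode Clustering in the Patrol Robot Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise mode clustering can tolerate in the patrol robot model of Du, Ozay and Balzano. A Markov chain on $n$ equally spaced stations is observed in Gaussian noise of variance $\sigma^2$, and stations with the same transition distribution are to be grouped. We assume a fixed number of clusters, bounded mixing time, stationary probabilities of order $1/n$, and $1\ll\sigma^2\ll n$. If the distinct transition distributions stay well conditioned after the noise is added, the minimax trajectory length for exact clustering is $n\exp((4\pi^2/9+o(1))\sigma^2)$, up to a factor $\log n$. Estimating the transition matrix takes $\exp((\pi^2+o(1))\sigma^2)$ steps, up to polynomial factors in $n$. So does clustering, if good conditioning is assumed only before the noise is added. The constant $4\pi^2/9$ comes from a threshold at two thirds of the Nyquist frequency. The upper bounds are statistical: they use exhaustive search, and their constant factors are not explicit.

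## 1 Introduction

A switched system with many modes is easier to analyze once modes with the same switching behavior have been grouped. Du, Ozay and Balzano [1] learn such a grouping from one trajectory of a Markov jump system. They decode the active mode at each time, form the empirical transition matrix, and apply spectral clustering. Their guarantees [1, Theorems 3 and 4] require the fraction $\eta$ of decoding mistakes to be below half the smallest stationary probability, and hence below $1/(2n)$.

This condition is severe in their own application, a robot serving stations $1,\dots,n$ on a line. Each step of the robot reveals the active station plus Gaussian noise of variance $\sigma^2$. An expected mistake rate below $1/(2n)$ forces $\sigma^2\le(1+o(1))/(8\log n)$. How far can any method go beyond this?

One might expect the answer to be set by the highest frequency on the grid, $\omega=\pi$. The noise damps frequency $\omega$ by $e^{-\omega^2\sigma^2/2}$, so measuring it costs about $e^{\omega^2\sigma^2}$ samples. We show that this is right for the transition matrix, but that the partition needs only frequencies up to $2\pi/3$ when the rows can be told apart through the noise. Under the assumptions in the abstract, the logarithm of the minimax trajectory length is $(E+o(1))\sigma^2+O(\log n)$, with $E$ as follows.

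| Distinct rows are well conditioned | Partition | Transition matrix |
|---|---|---|
| after adding noise | $4\pi^2/9$ | $\pi^2$ |
| before adding noise | $\pi^2$ | $\pi^2$ |

In the first row, $n^{1+\alpha}$ steps allow exact clustering up to the sharp threshold $\sigma^2=\frac{9\alpha}{4\pi^2}\log n$. The variance allowed in [1] can thus be raised by a factor of order $\log^2n$ at polynomial cost, and no further.

### 1.1 Prior Work

For directly observed states, spectral aggregation is analyzed in [3], and [4] shows that exact recovery in block Markov chains occurs at length of order $n\log n$. The follow-up [2] to [1] reduces the modes of a system whose parameters are given. For hidden states with known emissions, [5] estimates the whole transition matrix from consecutive pairs of outputs, with bounds that depend on the conditioning of the emissions. Theorem 3 below shows that no method which needs an accurate estimate of the matrix can beat the exponent $\pi^2$. The sharp thresholds in [6] concern a different task, labeling the time steps of a two-state hidden chain.

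The closest analytic result is [7]. It learns an equally weighted mixture of $k$ Gaussians with integer means from $k^3\exp(O(\sigma^{2/3}))$ samples, using an inequality of Borwein and Erdélyi [8]. We borrow from this line of work the idea of examining the first site where two candidates differ. Here the weights and the rows are unknown real parameters, and their interaction creates the threshold $2\pi/3$. To our knowledge this threshold has not appeared before.

Our lower bounds use Gaussian windows and Fourier cancellation in the manner of Moitra and Valiant [9]. Our upper bounds use a deconvolution kernel [11] and the classical principle that a high-pass signal must change sign (see [10] and its account of Logan's work).

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and extend vectors on $[n]$ by zero to $\mathbb Z$. Stationary distributions are denoted by $\mu$, so that $\pi$ keeps its usual meaning. For a matrix, $s_r(\cdot)$ is the $r$th largest singular value and $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. The standard basis of $\mathbb R^r$ is $e_1,\dots,e_r$. With $\phi_s$ the density of $\mathcal N(0,s^2)$, put
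$$\mathcal Ff(\xi)=\sum_jf_je^{\mathrm i\xi j},\qquad Gf(y)=\sum_jf_j\phi_\sigma(y-j),\qquad \Xi=\tfrac{2\pi}{n}\mathbb Z\cap(-\pi,\pi].$$
Positive constants $c,C$ may change from line to line. They never depend on $n$, $N$ or $\sigma$.

### 2.2 Preliminaries

The closed-loop robot of [1, Section 5.2], with known gain $k_0$ and active station $X_t\in[n]$, obeys $x_{t+1}=(1-k_0)x_t+k_0X_t+\text{noise}$. Observing its positions amounts to observing
$$Y_t=\frac{x_{t+1}-(1-k_0)x_t}{k_0}=X_t+\sigma Z_t,\qquad t=0,\dots,N,$$
where the $Z_t$ are i.i.d. standard normal and independent of $X$.

The chain $X$ has an arbitrary initial distribution and transition matrix $P=\bar P+\Delta$. The Markov matrix $\bar P$ is $r$-aggregatable of rank $r\ge2$. This means that $\bar P(j,:)=q_{z(j)}$ for an onto map $z:[n]\to[r]$ and linearly independent distributions $q_1,\dots,q_r$. The clusters are $\Omega_k=z^{-1}(k)$.

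We call $P$ *$\kappa$-tame* if it is ergodic, its $\frac14$-mixing time satisfies $\tau_*\le\kappa$, and the weight vector $p=n\mu$ lies in $[1/\kappa,\kappa]^n$.

### 2.3 Problem Formulation

Given $Y_{0:N}$ and $n,r,\kappa,\sigma$, we want to recover the partition $\{\Omega_k\}$, or to estimate $P$. The number of modes that an estimate *misplaces* is its Hamming distance from $z$, minimized over relabelings of the clusters. This is a metric on partitions.

## 3 Our Approach

The estimator that matches our lower bounds never decodes a mode. Fix a cutoff $\theta\in(0,\pi)$, let $\chi(\omega)=(1-|\omega|/\theta)_+$, and define
$$K(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\omega)e^{\mathrm i\omega x}d\omega,\qquad \psi(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\omega)e^{\sigma^2\omega^2/2+\mathrm i\omega x}d\omega .$$
The Fejér kernel $K$ is nonnegative, $\sum_{j\in\mathbb Z}K(j)=1$, and $\mathbb E\psi(x-\sigma Z_t)=K(x)$. For $x\in\mathbb C^r$ let
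$$(L_{z,p}x)(m)=\sum_{j=1}^nK(m-j)\,p_j\,x_{z(j)},\qquad -n\le m\le2n.$$
A norm without subscript is the maximum modulus over these integers $m$. Finally, define $b(\xi)\in\mathbb C^r$ by $b_k(\xi)=e^{-\sigma^2\xi^2/2}\mathcal Fq_k(\xi)$. When $\Delta=0$, this is the characteristic function of $Y_{t+1}$ given $X_t\in\Omega_k$.

> **Algorithm 1: Clustering from low frequencies**
>
> **Input:** $Y_{0:N}$, $\theta$, and a compact set $\mathcal B\subseteq[1/\kappa,\kappa]^n$ (by default the whole cube).
>
> 1. For $\xi\in\Xi$ and $-n\le m\le2n$, compute $\widehat M_\xi(m)=\frac nN\sum_{t<N}\psi(m-Y_t)e^{\mathrm i\xi Y_{t+1}}$.
> 2. Minimize $\max_{\xi}\|\widehat M_\xi-L_{\hat z,\hat p}\hat b(\xi)\|$ over onto maps $\hat z:[n]\to[r]$, weights $\hat p\in\mathcal B$, and vectors $\hat b(\xi)\in\mathbb C^r$ with $\|\hat b(\xi)\|_\infty\le1$.
> 3. Define $\hat q_k\in\mathbb C^n$ by $\mathcal F\hat q_k(\xi)=e^{\sigma^2\xi^2/2}\hat b_k(\xi)$ on $\Xi$. Let $\widetilde P(j,:)$ be a probability vector nearest to $\hat q_{\hat z(j)}$ in $\ell_1$.
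>
> **Output:** the partition of $\hat z$, and $\widetilde P$.

Step 1 estimates $L_{z,p}b(\xi)$. These vectors span the range of $L_{z,p}$, which is a weighted, low-pass version of the singular subspace used in [1]. The main point of the analysis is that this range determines the partition stably, uniformly in $n$, once $\theta>2\pi/3$ (Lemma 8).

## 4 Theoretical Guarantees

### 4.1 Relevant Definitions

**Definition 1 (Visibility).** The visibility of $\bar P$ is
$$\gamma=\min_{x\in\mathbb C^r,\ \|x\|_1=1}\ \max_{\xi\in\Xi}|x^\top b(\xi)|\in(0,1].$$

Visibility measures the linear independence of the rows after noise is added. It is of constant order, for example, when different clusters favor different long stretches of the line, as in Lemma 12.

**Definition 2 (Model Classes).** Among $\kappa$-tame matrices with $\Delta=0$, let $\mathcal V$ consist of those with $\gamma\ge1/\kappa$, and $\mathcal W$ of those with $s_r(P)\ge1/\kappa$.

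The class $\mathcal W$ uses the same measure of conditioning as [1].

**Definition 3 (Minimax Lengths).** For a class $\mathcal C$, let $N_{\rm cl}(\mathcal C)$ be the least $N$ for which some estimator finds the partition with probability at least $3/4$, for every $P\in\mathcal C$ and every initial distribution. Define $N_{\rm est}(\mathcal C,\varepsilon)$ in the same way for the event $\|\widetilde P-P\|_\infty\le\varepsilon$.

### 4.2 Main Results

For $\ell\ge5\sigma^2$, write $\sigma_\ell^2=\sigma^2/(1+25\sigma^4/\ell^2)$. This lies in $[\sigma^2/2,\sigma^2]$, and is asymptotic to $\sigma^2$ when $\ell\gg\sigma^2$.

**Theorem 1.** *There are $c,C$ depending only on $r$ with the following property. Let $\sigma\ge1$ and $n\ge C$, and let $\ell$ be a multiple of $3$ with $5\sigma^2\le\ell\le n/28$. There are two $10$-tame matrices with $\Delta=0$, $\gamma\ge c$, $s_r\ge c\sqrt{\ell/n}$ and all clusters of size at least $c\ell$, such that if*
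$$N\le c\,\frac n\ell\exp\Big(\frac{4\pi^2}{9}\sigma_\ell^2\Big),$$
*then every estimator misplaces at least $\ell/3$ modes with probability at least $1/3$ under one of them, started at $X_0=1$.*

For $\ell$ of order $n$, a constant fraction of the modes is misplaced. Yet the mixing time, the conditioning, and the disparities in $\mu$ and in cluster size are all bounded, and these are the quantities that govern the bounds in [1]. The next result shows that the exponent is exact.

**Theorem 2.** *Let $\theta\in(2\pi/3,\pi)$. There are $c,C$ depending only on $r,\kappa,\theta$ with the following property. Assume: (i) $P$ is $\kappa$-tame; (ii) $n\ge C$; (iii) $\|\Delta\|_\infty\le c\gamma$. For any $\sigma\ge0$ and $\delta\in(0,1)$, if*
$$N\ge C\gamma^{-2}e^{\theta^2\sigma^2}\,n\log(n/\delta),$$
*then Algorithm 1 returns the true partition with probability at least $1-\delta$.*

The remaining entries of the table require the full band of frequencies.

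**Theorem 3.** *There are $c,C$ depending only on $r$ with the following property. Let $\sigma\ge1$, $n\ge C\sigma^2$, $\kappa\ge C$, $\ell=3\lfloor n/(84r)\rfloor$, $X_0=1$ and $N\le c\exp(\pi^2\sigma_\ell^2)$.*

*(a) Every estimator misplaces at least $cn$ modes with probability at least $1/3$ for some $P\in\mathcal W$.*

*(b) Every estimator, even if given the partition, has $\|\widetilde P-P\|_\infty\ge c$ with probability at least $1/3$ for some $P\in\mathcal V\cap\mathcal W$. The same holds for estimating $\mu$ in $\ell_1$.*

**Theorem 4.** *Let $\theta\in(0,\pi)$ and $\varepsilon,\delta\in(0,1)$. There is $C$ depending only on $r,\kappa,\theta$ with the following property. If $P\in\mathcal V\cup\mathcal W$, $n\ge C$ and*
$$N\ge C\varepsilon^{-2}e^{(\pi^2+\theta^2)\sigma^2}n^2\log(n/\delta),$$
*then Algorithm 1, with the set $\mathcal B$ of Appendix B.4, returns the true partition and achieves $\|\widetilde P-P\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

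**Corollary 5.** *Fix $r\ge2$. Fix $\kappa$ large enough and $\varepsilon>0$ small enough in terms of $r$. If $\sigma\to\infty$ and $\sigma^2/n\to0$, then*
$$n\,e^{(4\pi^2/9-o(1))\sigma^2}\le N_{\rm cl}(\mathcal V)\le n\log n\;e^{(4\pi^2/9+o(1))\sigma^2}.$$
*Each of $N_{\rm cl}(\mathcal W)$, $N_{\rm est}(\mathcal V,\varepsilon)$ and $N_{\rm est}(\mathcal W,\varepsilon)$ lies between $e^{(\pi^2-o(1))\sigma^2}$ and $n^2\log n\;e^{(\pi^2+o(1))\sigma^2}$.*

If also $\sigma^2\gg\log n$, then $N_{\rm cl}(\mathcal V)=N_{\rm est}(\mathcal V,\varepsilon)^{4/9+o(1)}$. The partition can then be found exactly long before the stationary distribution can be estimated to a small constant error.

The corollary can also be read in terms of mistakes. In its regime, and in stationarity, the nearest-station decoder of [1] is correct with probability $\mathbb P(|\sigma Z_t|<\frac12)+O(1/n)\sim(2\pi\sigma^2)^{-1/2}$. For $N=n^{1+\alpha}$ with $\alpha>0$ fixed, the threshold $\sigma^2=\frac{9\alpha}{4\pi^2}\log n$ on $\mathcal V$ corresponds to the expected mistake rate
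$$1-(1+o(1))\sqrt{\frac{2\pi}{9\alpha\log n}},$$
in place of the requirement $\eta<1/(2n)$.

## 5 A Hard Example for the Patrol Robot

We now construct the two matrices of Theorem 1.

**Windows.** Put $s=\ell/(5\sigma)\ge\sigma$. Let $w$ be the probability vector on $\{-\ell,\dots,\ell\}$ proportional to $\phi_s$. Set
$$I_m=(7\ell-m\ell,\ 7\ell+m\ell],\qquad W_m=\mathbb 1_{I_m\cap\mathbb Z}*w.$$
Then $0\le W_m\le1$, with $W_m=1$ on $I_{m-1}$ and $W_m=0$ outside $I_{m+1}$. The number of integers in $I_m$ is a multiple of $6$, so
$$\mathcal FW_m(2\pi/3)=\mathcal FW_m(\pi)=0.\tag{1}$$

**Rows.** Let $d=\lfloor n/(2r)\rfloor$, and split the last $rd$ stations into consecutive blocks $B_1,\dots,B_r$ of length $d$. They are disjoint from $I_7=(0,14\ell]$. Call $g\in[1,10]^n$ a *profile* if $g=4$ on the blocks and $\sum_jg_j\ge4n$. A profile defines distributions
$$a_k[g]=(g+6\cdot\mathbb 1_{B_k})/R,\qquad R=\sum_jg_j+6d\in[4n,10n].$$

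**Partitions.** Put
$$\Omega_2'=\{j\in I_4:3\nmid j\},\qquad D=\{j\in I_1:j\equiv1\bmod 3\},\qquad\Omega_2=\Omega_2'\setminus D.$$
For $k\ge3$ let $\Omega_k=\Omega'_k=B_k$. In each partition the remaining stations form cluster 1.

**Matrices.** Define
$$u_j=6W_5(j)\cos\tfrac{2\pi j}3,\qquad v_j=\tfrac2{\sqrt3}W_2(j)\sin\tfrac{2\pi j}3 .$$
Let $g=6+2v$ on $\Omega_2$ and $g=4$ elsewhere in $[n]$, and let $g'=g+u$. We have $u=-3$ on $\Omega_2'$, $-3\le u\le6$ and $|v|\le1$. Together with (1), this shows that $g$ and $g'$ are profiles with the same $R$.

The matrix $P'$ has row $a_k[g']$ on $\Omega_k'$. The matrix $P$ has row $a_k[g]$ on $\Omega_k$ for $k\ne2$, and row $\frac12(a_1[g]+a_2[g])$ on $\Omega_2$. Thus under $P$, a station of cluster 2 tosses a fair coin to choose between rows $a_1$ and $a_2$.

The construction rests on the identity
$$g'\,\mathbb 1_{\Omega_2'}-\tfrac12\,g\,\mathbb 1_{\Omega_2}=v.\tag{2}$$
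On $\Omega_2$ it reads $(3+2v)-(3+v)=v$. On $D$ both sides equal $1$, and elsewhere both vanish. In the central interval $I_1$ the two models are as follows.

| $j\bmod3$ | $P$: 0, 1, 2 | $P'$: 0, 1, 2 |
|---|---|---|
| cluster | 1, 1, 2 | 1, 2, 2 |
| weight | 4, 4, 4 | 10, 1, 1 |
| weight that continues with $a_1$ | 4, 4, 2 | 10, 0, 0 |
| weight that continues with $a_2$ | 0, 0, 2 | 0, 1, 1 |

The partitions disagree at every third station. In the last two lines, however, the totals over a period agree, so the models differ only at frequency $2\pi/3$. The nested windows switch this pattern on smoothly, first $u$ and then $v$, so that its edges do not reveal it.

## 6 Conclusions & Future Work

For equally spaced stations in Gaussian noise, we found the exact noise exponents of mode clustering and matrix estimation on the classes $\mathcal V$ and $\mathcal W$. Three questions remain: (i) can the exponent $4\pi^2/9$ be attained by a practical algorithm with explicit constants; (ii) how does the exponent move from $4\pi^2/9$ to $\pi^2$ as the visibility decreases; (iii) what replaces $2\pi/3$ for irregular stations, stations in the plane, or general switched autoregressions?

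## A Technical Lemmas

### A.1 Lemmas on Spectral Gaps

For a bounded sequence $f$ on $\mathbb Z$, let $\operatorname{sp}f\subseteq\mathbb R/2\pi\mathbb Z$ be the support of the distribution $D_f=\sum_jf_je^{-\mathrm i\omega j}$. Pointwise products correspond to convolutions of distributions, so $\operatorname{sp}(fg)\subseteq\operatorname{sp}f+\operatorname{sp}g$. The following facts are classical.

**Lemma 6.** *Let $f$ be a bounded real sequence.*

*(a) If $0\notin\operatorname{sp}f$ and $f_j\ge0$ for all $j<0$, then $f\equiv0$.*

*(b) If $\pi\notin\operatorname{sp}f$ and $f_j=0$ for all $j<0$, then $f\equiv0$.*

*(c) If $K*f\equiv0$, then $\operatorname{sp}f\subseteq[\theta,2\pi-\theta]$.*

**Proof.** (a) The function $\Phi(\zeta)=\frac1{2\pi}\langle D_f,\ \zeta e^{-\mathrm i\omega}/(1-\zeta e^{-\mathrm i\omega})\rangle$ is holomorphic off $\{e^{\mathrm i\omega}:\omega\in\operatorname{sp}f\}$. This domain is connected and contains $[0,\infty)$. Expanding gives
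$$\Phi(\zeta)=\sum_{j\ge1}f_{-j}\zeta^j\quad(|\zeta|<1),\qquad\Phi(\zeta)=-\sum_{j\ge0}f_j\zeta^{-j}\quad(|\zeta|>1).$$
By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Hence the first series is entire, and it extends $\Phi$. The second series shows that it is bounded. It vanishes at $0$, so $\Phi\equiv0$.

(b) Apply (a) to $(-1)^jf_j$.

(c) If $\varphi$ is smooth and compactly supported in $(-\theta,\theta)$, then $\varphi/\chi$ is Lipschitz, so it has summable Fourier coefficients $h$. The coefficients of $\varphi$ are $h*K$, and $h*K*f=0$. ∎

**Lemma 7.** *Let $\theta\in(0,\pi)$. There are $c,C$ depending only on $r,\kappa,\theta$ such that for $n\ge C$, every onto $z$, every $p\in[1/\kappa,\kappa]^n$ and every $x\in\mathbb C^r$,*
$$c\|x\|_\infty\le\|L_{z,p}x\|\le\kappa\|x\|_\infty .$$

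**Proof.** The upper bound holds because $K\ge0$ sums to $1$. For the lower bound it suffices to treat real $x$. If it fails, there are instances with $n\to\infty$ and unit vectors $x^\nu$ such that $\|L_{z,p}x^\nu\|\to0$. Pass to a subsequence with $x^\nu\to x\ne0$. By the upper bound, $\|L_{z,p}x\|\to0$.

In each instance, translate the sequence $p_jx_{z(j)}$ so that its first nonzero entry is at $0$. Such an entry exists because $z$ is onto. A subsequence converges pointwise to a bounded $f$ with $f_j=0$ for $j<0$ and $|f_0|\ge\kappa^{-1}\min\{|x_k|:x_k\ne0\}$. The translated range of $m$ contains $[-n,n]$, so dominated convergence gives $K*f\equiv0$. This contradicts Lemma 6(a) and (c). ∎

**Lemma 8 (Two-Thirds Threshold).** *Let $\theta\in(0,\pi)$. There are $\epsilon_0\in(0,1]$ and $C$, depending only on $r,\kappa,\theta$, with the following property. Let $n\ge C$, let $z,z'$ be onto, and let $p,p'\in[1/\kappa,\kappa]^n$. Suppose that some $T\in\mathbb R^{r\times r}$ satisfies*
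$$\|L_{z,p}e_k-L_{z',p'}Te_k\|\le\epsilon_0\quad\text{for all }k\in[r].\tag{3}$$
*If either (a) $\theta>2\pi/3$, or (b) $\|p-p'\|_\infty\le\epsilon_0$, then $z$ and $z'$ define the same partition.*

**Proof.** Otherwise there are counterexamples with $n\to\infty$ and $\epsilon_0\to0$. By Lemma 7 and (3), their matrices $T$ are eventually bounded and satisfy $\kappa\|Tx\|_\infty\ge(c-r\epsilon_0)\|x\|_\infty$. A subsequence therefore converges to an invertible matrix. From now on $T$ is this limit, and $t_l=T^\top e_l$. In each instance put
$$F_j=p_je_{z(j)}-p'_jt_{z'(j)}\in\mathbb R^r\quad(j\in[n]),\qquad F_j=0\quad(j\notin[n]).$$
Then $K*F\to0$ uniformly on $[-n,2n]$. We treat (a) first.

*Step 1: good pairs.* Call $k$ an *anchor* if some $t_l$ is a multiple of $e_k$. Call $(k,l)$ *good* in either of two cases:

- (I) $t_l$ is a multiple of $e_k$;
- (II) $k$ is not an anchor, and $t_l=\lambda e_k+\beta e_{k^*}$ for some anchor $k^*$ and $\lambda,\beta\ne0$.

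The good pairs form a partial matching. Indeed, the support of $t_l$ determines $k$. An anchor $k$ has only one partner because $T$ is invertible. Suppose there are $A$ anchors and some other $k$ has two partners $l,l'$. Then $t_l$, $t_{l'}$ and the $A$ vectors of type (I) are $A+2$ independent vectors in a space of dimension $A+1$, which is impossible.

Let $\mathcal A$ be the union of $\{0\}$ and the lines $\mathbb Re_k$ over all anchors $k$. We claim that
$$\alpha e_k-\alpha't_l\in\mathcal A\ \text{ for some }\alpha,\alpha'>0\quad\Longrightarrow\quad(k,l)\text{ is good}.\tag{4}$$
Unless (I) holds, the hypothesis gives $t_l=\lambda e_k+\beta e_{k^*}$ with an anchor $k^*\ne k$ and $\lambda,\beta\ne0$. If $k$ were an anchor, $t_l$ would be a combination of two other rows of $T$. So (II) holds.

*Step 2: the first bad site.* If $(z(j),z'(j))$ were good for every $j\in[n]$, the partitions would agree by the matching property. Translate each instance so that its first bad site is at $0$. Pass to a subsequence along which, at each site, membership in the translated $[n]$ and the two labels stabilize, and the weights converge.

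The limit, again called $F$, is bounded and satisfies $K*F\equiv0$. For $j<0$, either $F_j=0$, or $F_j=\alpha e_k-\alpha't_l$ for a good pair $(k,l)$ and $\alpha,\alpha'\in[1/\kappa,\kappa]$. The vector $F_0$ has the latter form for a bad pair, so $F_0\notin\mathcal A$ by (4). By Lemma 6(c), each coordinate $F^{(k)}$ has its spectrum within distance $\pi-\theta<\pi/3$ of $\pi$.

*Step 3: the coordinates that are not anchors vanish.* Let $k$ not be an anchor. If $k$ is in no good pair, then $F^{(k)}_j=0$ for $j<0$. Otherwise let $(k,l)$ be its pair, with $k^*$ and $\beta$ as in (II). A site $j<0$ with $F^{(k)}_j\neq0$ must carry this pair, and there $F_j^{(k^*)}=-\alpha'\beta$. Hence the cubic expression
$$f=-\beta\,F^{(k^*)}\big(F^{(k)}\big)^2$$
satisfies $f_j\ge(\beta^2/\kappa)(F^{(k)}_j)^2$ for all $j<0$.

The spectrum of $f$ lies within distance $3(\pi-\theta)$ of $3\pi\equiv\pi$. Since $\theta>2\pi/3$, it misses $0$. Lemma 6(a) gives $f\equiv0$, so again $F^{(k)}_j=0$ for $j<0$. In both cases Lemma 6(a), applied to $F^{(k)}$, yields $F^{(k)}\equiv0$.

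*Step 4: at most one anchor coordinate is nonzero.* Let $k\ne k'$ be anchors. A good pair involves only one anchor coordinate, so $F^{(k)}F^{(k')}$ vanishes for $j<0$. Its spectrum lies within distance $2(\pi-\theta)<\pi$ of $0$, so it vanishes everywhere by Lemma 6(b). With Step 3 this gives $F_0\in\mathcal A$, a contradiction.

For (b), call $(k,l)$ good if $t_l=e_k$. These pairs form a partial matching, and we take the limit at the first bad site as in Step 2. Now $\alpha=\alpha'$ at every site. Hence $F_j=0$ for $j<0$ while $F_0\ne0$, contradicting Lemma 6(a) and (c). ∎

### A.2 Lemmas on Indistinguishability

Here $\sigma\ge1$, $\ell\ge5\sigma^2$, and $s,w,W_m$ are as in Section 5. A *wave* of frequency $\omega\in[0,\pi]$ is an integer translate of a sequence $\operatorname{Re}(\zeta W_m(j)e^{\mathrm i\omega j})$ with $|\zeta|\le6$.

**Lemma 9.** *Let $h,h'$ be nonnegative, finitely supported sequences, and let $J$ be an interval of length between $2\ell$ and $14\ell$. Assume: (i) $h'-h$ is a sum of at most two waves of frequency $\omega$, each supported at distance at least $\ell$ from $\mathbb R\setminus J$; (ii) among any three consecutive integers in $J$, one has $h+h'\ge1$. Then, for an absolute constant $C$,*
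$$\int\big(\sqrt{Gh}-\sqrt{Gh'}\big)^2dy\le C\ell\,e^{-\omega^2\sigma_\ell^2}.$$

**Proof.** Let $f=h'-h$ and $t^2=s^2+\sigma^2$. Note that $\sigma_\ell^2=\sigma^2s^2/t^2\ge\frac12$, and
$$\phi_s(j)\phi_\sigma(y-j)=\phi_t(y)\,\phi_{\sigma_\ell}(j-ys^2/t^2).$$
Poisson summation gives
$$\Big|\sum_j\phi_s(j)e^{\mathrm i\omega j}\phi_\sigma(y-j)\Big|\le\phi_t(y)\sum_{\nu\in\mathbb Z}e^{-\sigma_\ell^2(\omega+2\pi\nu)^2/2}\le C\phi_t(y)e^{-\omega^2\sigma_\ell^2/2}.$$
We sum this bound over the shifts that make up $W_m$, using $\sum_j\phi_t(y-j)\le2$. The sum $\sum_{|j|\le\ell}\phi_s(j)$ that normalizes $w$ is bounded below. Truncating $\phi_s$ at $\pm\ell$ changes each $W_m(j)$ by at most $Ce^{-\ell^2/(2s^2)}=Ce^{-25\sigma^2/2}$, and $\sum_j\phi_\sigma(y-j)\le2$. Therefore
$$\sup_y|Gf(y)|\le Ce^{-\omega^2\sigma_\ell^2/2}.$$

Each $y\in J$ is an endpoint of an open interval of length $4\sigma$ inside $J$. That interval contains at least $\lfloor\sigma\rfloor$ disjoint triples of consecutive integers. By (ii), $G(h+h')(y)\ge\lfloor\sigma\rfloor\phi_\sigma(4\sigma)\ge c$. The integrand is at most $(Gf)^2/G(h+h')$, so $J$ contributes at most $C\ell e^{-\omega^2\sigma_\ell^2}$.

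Outside $J$ the integrand is at most $|Gf|$. Its integral there is at most $\|f\|_1\mathbb P(|\sigma Z_0|\ge\ell)\le C\ell e^{-25\sigma^2/2}$. Since $25/2>\pi^2$, the claim follows. ∎

**Lemma 10.** *Let two processes $(S_t,Y_t)\in[r]\times\mathbb R$ have the same law at $t=0$. Suppose that, given the past and $S_t=k$, the next pair has density $Gh_{kl}(y)/R$ at $(l,y)$ in the first process, and $Gh'_{kl}(y)/R$ in the second. If*
$$\frac1R\sum_l\int\big(\sqrt{Gh_{kl}}-\sqrt{Gh'_{kl}}\big)^2dy\le H\quad\text{for all }k,$$
*then the two laws of $Y_{0:N}$ are within $\sqrt{NH}$ in total variation.*

**Proof.** We may assume $H\le2$. Each pair of one-step laws has Hellinger affinity at least $1-H/2$. Integrating out the steps from last to first, the path laws have affinity at least $(1-H/2)^N\ge1-NH/2$. Total variation is at most $\sqrt{2(1-\text{affinity})}$, and discarding $S$ cannot increase it. ∎

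### A.3 Lemmas on Visibility

**Lemma 11.** *We have $\gamma\ge e^{-\pi^2\sigma^2/2}s_r(\bar P)/\sqrt{rn}$ and $s_r(\bar P)\ge\gamma\sqrt{\min_k|\Omega_k|/n}$.*

**Proof.** Let $Q$ have rows $q_k$. The matrix $\bar P$ repeats row $k$ of $Q$ exactly $|\Omega_k|$ times, so
$$\sqrt{\min_k|\Omega_k|}\;s_r(Q)\le s_r(\bar P)\le\sqrt n\,s_r(Q).\tag{5}$$
By Parseval's identity, $\max_{\xi\in\Xi}|\mathcal F(x^\top Q)(\xi)|\ge\|x^\top Q\|_2\ge s_r(Q)\|x\|_1/\sqrt r$. This gives the first claim. The second follows from $\sqrt n\|x^\top Q\|_2\ge\|x^\top Q\|_1\ge\gamma\|x\|_2$. ∎

**Lemma 12.** *Let $g$ be a profile and $n\ge\max(2r,\sigma)$. Any matrix whose rows are convex combinations of the $a_k[g]$ is $10$-tame. The rows $a_1[g],\dots,a_r[g]$ have visibility at least a constant $c$ depending only on $r$.*

**Proof.** All entries lie in $[1/(10n),10/n]$, hence so do the stationary probabilities. Any two rows are within $6d/R\le3/8$ in total variation, so $\tau_*\le2$.

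For $x\in\mathbb C^r$, let $M$ be the maximum of $|\sum_kx_k\mathcal Fa_k[g](\xi_m)|$ over $\xi_m=2\pi m/n$, $0\le m<r$. Taking $m=0$ gives $|\sum_kx_k|\le M$. Since $|\mathcal Fg|\le R$,
$$\frac6R\,|\mathcal F\mathbb 1_{B_1}(\xi_m)|\,\Big|\sum_kx_ke^{\mathrm i\xi_md(k-1)}\Big|\le2M.$$
Because $d\xi_m\le\pi$, we have $|\mathcal F\mathbb 1_{B_1}(\xi_m)|\ge2d/\pi$. The ratio $d/n$ lies in $[\frac1{4r},\frac1{2r}]$. On this compact interval the nodes $e^{2\pi\mathrm imd/n}$ are distinct, so their Vandermonde matrix has a uniformly bounded inverse. Thus $M\ge c\|x\|_1$. Finally, $e^{-\sigma^2\xi_m^2/2}\ge e^{-2\pi^2r^2}$. ∎

### A.4 A Lemma on Markov Chain Concentration

We use Paulin's Bernstein inequality together with his bound on the pseudo-spectral gap [12, Section 3]. Consider a stationary chain on a Polish space with mixing time $\tau\le N$, and a real function $f$ with variance at most $V$ and $|f-\mathbb Ef|\le M$. The average of $f$ over $N$ steps deviates from $\mathbb Ef$ by $\rho$ or more with probability at most
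$$2\exp\Big(-\frac{cN\rho^2}{\tau(V+M\rho)}\Big),\tag{6}$$
where $c$ is absolute.

Let $\psi_0$ be defined like $\psi$ but with $\chi\equiv1$, and put $\bar p_j=\frac nN\sum_{t<N}\psi_0(j-Y_t)$ for $j\in[n]$.

**Lemma 13.** *Let $P$ be $\kappa$-tame and $\rho,\delta\in(0,1)$. There is $C$ depending only on $\kappa$ such that each of the following holds with probability at least $1-\delta$.*

*(a) If $N\ge C\rho^{-2}e^{\theta^2\sigma^2}n\log(n/\delta)$, then $\max_\xi\|\widehat M_\xi-L_{z,p}b(\xi)\|\le\rho+\kappa\|\Delta\|_\infty$.*

*(b) If $N\ge C\rho^{-2}e^{\pi^2\sigma^2}n\log(n/\delta)$, then $\|\bar p-p\|_\infty\le\rho$.*

**Proof.** (a) Suppose first that the chain is stationary. Then
$$\mathbb E\widehat M_\xi(m)=\sum_jK(m-j)\,p_j\,e^{-\sigma^2\xi^2/2}\,\mathcal F[P(j,:)](\xi),$$
which is within $\kappa\|\Delta\|_\infty$ of $(L_{z,p}b(\xi))(m)$.

Let $\Lambda=e^{\theta^2\sigma^2/2}$. We have $|\psi|\le\Lambda$, and Parseval's identity on $[-\pi,\pi]$ gives $\sum_j\psi(x-j)^2\le\Lambda^2$ for every real $x$. So the real and imaginary parts of $n\psi(m-Y_t)e^{\mathrm i\xi Y_{t+1}}$ are bounded by $n\Lambda$ and have second moment at most $\kappa n\Lambda^2$. They are functions of the chain $(X_t,Z_t,X_{t+1},Z_{t+1})$, whose mixing time is at most $\kappa+1$.

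Apply (6) with deviation $\rho/2$, and take a union bound over the $O(n^2)$ statistics. An arbitrary initial distribution multiplies the failure probability by at most $1/\min_j\mu_j\le\kappa n$, which is absorbed by enlarging $C$.

(b) For integers $j$, $\mathbb E\psi_0(j-\sigma Z_t)=\mathbb 1\{j=0\}$. Hence $\bar p_j$ has stationary mean $p_j$. Repeat the argument with $\Lambda=e^{\pi^2\sigma^2/2}$. ∎

## B Proofs for Main Theorems

The lower bounds end with Le Cam's two-point argument. If two laws are within $1/3$ in total variation, then under one of them any estimator errs by at least half the distance between the parameters, with probability at least $1/3$.

### B.1 Proof for Theorem 1

Take $P$ and $P'$ from Section 5. By Lemma 12, both are $10$-tame and $P'$ has visibility at least $c$. The rows of $P$ come from the $a_k[g]$ by a fixed invertible linear map, so $P$ also has visibility at least a constant. In particular both have rank $r$.

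We have $|D|=2\ell/3$, $|\Omega_2|=14\ell/3$ and $|\Omega'_2|=16\ell/3$. Every other cluster contains a block. So all clusters have size at least $c\ell$, and Lemma 11 gives the bound on $s_r$.

The partitions are at distance at least $|D|$. A relabeling that fixes labels 1 and 2 misplaces $D$. Any other misplaces all of $\Omega_2$ or all of $\Omega_1'$. Both sets are larger than $D$, since $\Omega_1'$ contains the multiples of 3 in $I_4$.

To compare the laws, let $S_t$ be the index of the row $a_k$ used to draw $X_{t+1}$. Under $P'$ it is the cluster of $X_t$. Under $P$ it is the cluster of $X_t$, except that on $\Omega_2$ it is an independent fair choice from $\{1,2\}$. These rules generate the chains $P'$ and $P$. Lemma 10 applies with
$$h_{kl}(j)=(g_j+6\cdot\mathbb 1_{B_k}(j))\,\mathbb P(S_t=l\mid X_t=j)$$
under $P$, and with the corresponding $h'_{kl}$ under $P'$. By (2) and $g'-g=u$,
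$$h'_{k2}-h_{k2}=v,\qquad h'_{k1}-h_{k1}=u-v,\qquad h'_{kl}=h_{kl}\quad(l\ge3).$$

Both $u$ and $v$ are waves of frequency $2\pi/3$. For $l=2$, apply Lemma 9 with $J=I_4$: the wave $v$ is supported in $I_3$, and $h'_{k2}\ge1$ on $\Omega'_2$. For $l=1$, apply it with $J=I_7$: both waves are supported in $I_6$, and $h_{k1}\ge2$ on $I_7$.

Since $R\ge4n$, we may take $H=C(\ell/n)e^{-4\pi^2\sigma_\ell^2/9}$. For the stated $N$ and small $c$, we get $\sqrt{NH}\le1/3$. The two-point argument finishes the proof. ∎

### B.2 Proof for Theorem 2

Take $\epsilon_0$ from Lemma 8 and put $\rho=\epsilon_0\gamma/4$. With $c=\epsilon_0/(4\kappa)$, assumption (iii) gives $\kappa\|\Delta\|_\infty\le\rho$. On the event of Lemma 13(a), the true parameters give the objective in Step 2 a value of at most $2\rho$. The minimizer therefore satisfies
$$\max_\xi\|L_{z,p}b(\xi)-L_{\hat z,\hat p}\hat b(\xi)\|\le\epsilon_0\gamma.\tag{7}$$

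Consider the compact convex set $\{\sum_\xi\lambda_\xi b(\xi):\lambda_\xi\in\mathbb C,\ \sum_\xi|\lambda_\xi|\le1\}$. The maximum of $y\mapsto\operatorname{Re}x^\top y$ on it is $\max_\xi|x^\top b(\xi)|\ge\gamma\|x\|_1$. By the separation theorem it contains each $\gamma e_k$.

Write $\gamma e_k=\sum_\xi\lambda_{k\xi}b(\xi)$ accordingly, and define $Te_k=\gamma^{-1}\operatorname{Re}\sum_\xi\lambda_{k\xi}\hat b(\xi)$. The operators $L$ are real, so (7) implies (3). By Lemma 8(a), the partitions agree. ∎

### B.3 Proof for Theorem 3

For large $C$ we have $\ell\ge\max(5\sigma^2,cn)$, and $14r\ell\le n/2$. For $k\in[r]$ put
$$f^k_j=(-1)^jW_2(j-14(k-1)\ell),\qquad J_k=I_4+14(k-1)\ell\subset(0,n/2].$$
The $f^k$ are waves of frequency $\pi$ with disjoint supports. Each sums to zero by (1), and has $\|f^k\|_1=4\ell$ and $\|f^k\|_2^2\ge2\ell$.

Let $z$ have clusters $B_2,\dots,B_r$, with all other stations in cluster 1. Let $z'$ be the same with $B_1$ in place of $B_2$. Any relabeling misplaces either $B_1$ or all stations up to $n/2$, so these partitions are at distance at least $d\ge cn$.

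(a) Use the rows $q_k=(2+f^k)/(2n)$ with either partition. Their entries lie in $[\frac1{2n},\frac3{2n}]$, so any two rows are within $1/2$ in total variation, and both matrices are $2$-tame. The $f^k$ are orthogonal to each other and to the constant vector, so $s_r(Q)\ge\sqrt{2\ell}/(2n)$. By (5), both matrices belong to $\mathcal W$.

Compare either model with the one in which $X_1,X_2,\dots$ are i.i.d. uniform. In both, let $S_t$ be the label of $X_t$ in the chosen partition. In Lemma 10 we have $R=2n$, and the weights differ only for $l=1$, where they differ by $f^k$. Lemma 9 with $J=J_k$ gives $H\le Ce^{-\pi^2\sigma_\ell^2}$.

For small $c$, each law of $Y_{0:N}$ is thus within $1/6$ of the reference law, which does not depend on the partition. The two laws are within $1/3$ of each other, and (a) follows.

(b) Use the partition $z$ and the rows $a_k[4\pm f^1]$, and call the matrices $P^\pm$. By Lemmas 11 and 12 they belong to $\mathcal V\cap\mathcal W$. Corresponding rows differ by $2f^1/R$, which has $\ell_1$ norm $8\ell/R\ge c$.

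The wave $f^1$ sums to zero and is supported in cluster 1, so both matrices induce the same chain on clusters. Hence $\mu^+-\mu^-=2f^1/R$ as well. With $S_t=z(X_t)$, the weights in Lemma 10 differ only for $l=1$, by $2f^1$. Lemma 9 with $J=J_1$ again gives $H\le Ce^{-\pi^2\sigma_\ell^2}$, and the two-point argument proves both claims. ∎

### B.4 Proof for Theorem 4

Let $\rho_1=c_1\varepsilon/\sqrt n$ and $\rho_2=\rho_1e^{-\pi^2\sigma^2/2}$, where $c_1$ is small in terms of $r,\kappa,\theta$. Run Algorithm 1 with
$$\mathcal B=\{p'\in[1/\kappa,\kappa]^n:\|p'-\bar p\|_\infty\le\rho_1\},$$
or with the whole cube if this set is empty. By Lemma 13, with probability at least $1-\delta$ we have $p\in\mathcal B$, and the true parameters give the objective a value of at most $\rho_2$. On this event,
$$\|\hat p-p\|_\infty\le2\rho_1,\qquad\max_\xi\|L_{z,p}b(\xi)-L_{\hat z,\hat p}\hat b(\xi)\|\le2\rho_2.$$

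On both classes $\gamma\ge e^{-\pi^2\sigma^2/2}/(\kappa\sqrt{rn})$, by definition for $\mathcal V$ and by Lemma 11 for $\mathcal W$. For small $c_1$ we obtain (7) and $2\rho_1\le\epsilon_0$. As in Appendix B.2, (3) follows, and Lemma 8(b) shows that the partitions agree. Relabel so that $\hat z=z$.

Since $\|b(\xi)\|_\infty\le e^{-\sigma^2\xi^2/2}$,
$$\|L_{z,\hat p}(\hat b(\xi)-b(\xi))\|\le2\rho_2+2\rho_1e^{-\sigma^2\xi^2/2}\le4\rho_1e^{-\sigma^2\xi^2/2}.$$
Lemma 7 gives $|\mathcal F(\hat q_k-q_k)|\le C\rho_1$ on $\Xi$, with $C$ independent of $c_1$. By Parseval's identity, $\|\hat q_k-q_k\|_1\le C\rho_1\sqrt n\le\varepsilon/2$. The projection in Step 3 at most doubles this error. ∎

### B.5 Proof for Corollary 5

For the lower bound on $N_{\rm cl}(\mathcal V)$, fix $A\ge2$ and apply Theorem 1 with $\ell=3\lceil A\sigma^2\rceil$. This choice is eventually admissible, and $\log\ell=o(\sigma^2)$. Therefore
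$$\liminf\ \sigma^{-2}\log\frac{N_{\rm cl}(\mathcal V)}n\ \ge\ \frac{4\pi^2/9}{1+25/(9A^2)}.$$
Now let $A\to\infty$. For the upper bound, apply Theorem 2 with $\delta=1/4$ and fixed $\theta$, and then let $\theta\downarrow2\pi/3$.

The other lower bounds follow from Theorem 3, where $\sigma_\ell\sim\sigma$ because $\sigma^2/n\to0$. The other upper bounds follow from Theorem 4 on letting $\theta\downarrow0$. ∎
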